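# TEMPERING AND THE RISK OF BAYES ESTIMATORS OF A SMOOTH BINARY REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

When is a posterior average of step functions more accurate than the step functions being averaged? We study this question for the uniform mixture prior of Coram and Lalley with a Poisson number of jumps, when the likelihood of $n$ observations is raised to a power $\beta\in[n^{-1/2},1]$. The true regression function is assumed to be $C^2$, with values in $(0,1)$ and nonvanishing derivative. We prove matching upper and lower bounds for the mean integrated squared error of the posterior mean at every such $\beta$. There is a transition at $\beta\asymp(\log n)^{-2}$. Above it, the posterior mean is asymptotically no better in $L^1$ than a single draw. Below it, averaging removes almost all of the error of a draw. As $\beta$ decreases, the order of the risk first rises from $(\log n/n)^{2/3}$ and then falls to $n^{-3/4}(\log n)^{5/2}$, and no power in this range does better. Away from the endpoints of the interval, the power $n^{-2/5}$ gives risk at most $n^{-4/5+o(1)}$. The proofs rest on the analysis of a nearly periodic renewal process.

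*Key words and phrases.* Bayes procedure, binary regression, fractional posterior, lower bound, renewal process.

## 1. Introduction.

### 1.1. *Averages of step functions.*

Coram and Lalley [7] proved that Bayes procedures based on uniform mixture priors are $L^1$-consistent at every binary regression function $f\not\equiv1/2$, provided the prior on the number of jumps has infinite support. Their theorem gives no rate. Part of their motivation came from simulations [6] in which the posterior mean outperformed CART and behaved much like bagged CART.

This suggests that considerably more than consistency might be true. A step function with $k$ jumps cannot approximate a function with nonvanishing derivative to better than order $1/k$, which is why histograms have squared error of order $n^{-2/3}$. Averages of step functions escape this constraint. If the split points are sampled independently of the data, averaging reaches the rate $n^{-4/5}$ away from the boundary [1, 16].

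A posterior mean is also an average of step functions, but the data have selected its split points. We shall determine how much it gains from averaging, and how the gain depends on the weight given to the data.

### 1.2. *Binary regression.*

The data $(X_i,Y_i)_{i\le n}$ are i.i.d., with $X_i$ uniform on $[0,1]$ and $Y_i$ conditionally Bernoulli-$f(X_i)$. Fix $\lambda>0$, and let $\pi$ be the uniform mixture prior whose hierarchy prior is Poisson-$\lambda$. Thus the split points of a step function $g$ form a Poisson process of intensity $\lambda$, and the step heights are independent and uniform on $[0,1]$.

Write $p_g(x,y)=g(x)^y(1-g(x))^{1-y}$. The *tempered posterior* and its mean are

$$
(1)\qquad Q_\beta(dg)\propto\prod_{i=1}^np_g(X_i,Y_i)^\beta\,\pi(dg),\qquad \hat f_\beta=\int g\,Q_\beta(dg).
$$

The procedure of [7] is the case $\beta=1$. Put

$$
(2)\qquad k=k(n,\beta)=(\beta n/\log n)^{1/3}.
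$$

Unmarked norms are $L^2$ norms. The following hypothesis is in force throughout. It holds, for instance, for every nonconstant logistic or probit curve.

ASSUMPTION A. *The function $f$ belongs to $C^2[0,1]$, takes its values in $(0,1)$, and has a derivative that vanishes nowhere on $[0,1]$.*

THEOREM 1. *Under Assumption A, for all large $n$ and all $\beta\in[n^{-1/2},1]$,*

$$
(3)\qquad E\int\|g-f\|^2\,Q_\beta(dg)\asymp k^{-2},\qquad E\int\|g-f\|_1\,Q_\beta(dg)\asymp k^{-1},
$$

*and*

$$
(4)\qquad E\|\hat f_\beta-f\|^2\asymp k^{-2}\min\Big\{1,\ \beta\log^2n+\frac{\log n}{k}\Big\}.
$$

*The implied constants depend only on $f$ and $\lambda$.*

With $\beta_*=n^{-1/4}(\log n)^{-1/2}$, relation (4) reads

$$
E\|\hat f_\beta-f\|^2\asymp
\begin{cases}
(\log n/(\beta n))^{2/3}, & (\log n)^{-2}\le\beta\le1,\\
\beta^{1/3}n^{-2/3}(\log n)^{8/3}, & \beta_*\le\beta\le(\log n)^{-2},\\
(\log n)^2/(\beta n), & n^{-1/2}\le\beta\le\beta_*.
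\end{cases}
$$

Mild tempering therefore hurts, while strong tempering improves on the Bayes estimator by a power of $n$. The limit of the improvement is

$$
(5)\qquad \inf_{n^{-1/2}\le\beta\le1}E\|\hat f_\beta-f\|^2\asymp n^{-3/4}(\log n)^{5/2}.
$$

This order is attained at $\beta_*$, where individual draws have squared error of order $n^{-1/2}\log n$. The next theorem locates the point at which averaging starts to work. By (3), the $L^1$ error of a draw has order $1/k$.

THEOREM 2. *Let Assumption A hold, and let $\beta=\beta_n\in[n^{-1/2},1]$.*

(a) *$E\int\|g-\hat f_\beta\|_1\,Q_\beta(dg)=o(1/k)$ if and only if $\beta_n\log^2n\to\infty$.*

(b) *$E\|\hat f_\beta-f\|_1=o(1/k)$ if and only if $\beta_n\log^2n\to0$.*

The term $(\log n)/k$ in (4) comes from the endpoints of the interval. Away from them, the exponent can be pushed to the minimax value for twice differentiable functions.

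THEOREM 3. *Let Assumption A hold, and let $\beta=n^{-2/5}$. For every compact interval $I\subset(0,1)$,*

$$
E\int_I(\hat f_\beta-f)^2\le n^{-4/5+o(1)}.
$$

### 1.3. *Relation to other work.*

Tempering has been used to obtain consistency and contraction under weak conditions on the prior [3, 19], and to protect against misspecification [10]. The contraction rates of [14] for $\beta\to0$ are those of a sample of size $\beta n$, as in (3). Bounds on the posterior mean deduced from such rates by Jensen's inequality only get worse as $\beta$ decreases. In our setting the likelihood is correctly specified, and the improvement in (5) comes from cancellation among the draws.

Near-minimax contraction rates for Bayesian trees and forests are known for smoothness at most one [18]. Higher smoothness has been reached by changing the prior so that its draws are smoother [15, 17]. Here the prior is left unchanged.

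The closest results concern purely random forests. Arlot and Genuer [1] showed that averaging over data-independent partitions reduces the order of the bias. Mourtada, Gaïffas and Scornet [16] treated Mondrian forests, whose split points in one dimension form a Poisson process. Their bounds for $C^2$ functions have the same exponents as ours, $4/5$ in the interior and $3/4$ on the whole interval. In those procedures the responses do not act on the split points, so the transition in Theorem 2 has no counterpart. We know of no earlier determination of this transition or of the risk curve (4).

### 1.4. *Split points and the renewal problem.*

The following heuristic explains the threshold; it is not used in the proofs. A cell of length $y/k$ costs a multiple of $y^3\log n$ in tempered log-likelihood, and an extra cell costs a multiple of $\log n$ in log prior mass. Cell lengths therefore have relative fluctuations of order only $(\log n)^{-1/2}$. The error $g-f$ is a nearly periodic sawtooth. Its phase drifts like a random walk and is forgotten after about $\log n$ cells.

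Over a stretch of $\log n$ cells, sampling noise changes the tempered log-likelihood of a given phase by an amount with variance of order

$$
\beta^2\cdot\frac{n\log n}{k}\cdot k^{-2}=\beta\log^2n.
$$

If this is large, the noise selects one phase and all draws share it. If it is small, the phases are spread out and the sawtooths cancel. Comparisons of this kind between stiffness and disorder are familiar in statistical mechanics [11].

### 1.5. *Scope.*

The Poisson hierarchy prior gives the posterior a product structure [2], and the condition $f'\ne0$ makes all cells comparable in length. Both are used in the proofs. We make no claim for other hierarchy priors, for functions with critical points, or for data-driven choices of $\beta$.

## 2. Preliminaries.

### 2.1. *Notation.*

Write $Q=Q_\beta$, $\hat f=\hat f_\beta$, $\sigma^2=f(1-f)$ and

$$
L=\log n,\qquad N=\beta n=k^3L,\qquad \theta=\beta L^2.
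$$

We take $n$ large, so that $k\ge n^{1/7}$. Positive constants $c,C$ may depend on $f$, $\lambda$ and constants fixed earlier. All estimates are uniform in $\beta$. Fix $a>0$ with $a\le f\le1-a$.

A split point set $\mathbf u$ divides $[0,1]$ into left-closed *cells*. Let $\bar f_J$ be the average of $f$ on an interval $J$, and let $\bar f_{\mathbf u}$ equal $\bar f_J$ on each cell $J$. Since $|f'|\ge c$, every step function $g$ with $m$ split points satisfies

$$
(6)\qquad \|g-f\|\ge\|g-f\|_1\ge c\sum_J|J|^2\ge c/(m+1).
$$

The Kullback–Leibler divergence between Bernoulli laws is denoted by $d(p,w)$. It satisfies

$$
(7)\qquad 2(p-w)^2\le d(p,w)\le\frac{(p-w)^2}{w(1-w)}.
$$

### 2.2. *Data.*

Let $S(J)$ and $F(J)$ count the successes and failures in $J$. Put $T(J)=S(J)+F(J)$ and $\hat p_J=S(J)/T(J)$, with $\hat p_J=1/2$ if $T(J)=0$.

Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$, and bracket other intervals by these. This gives an event $\Omega_n$ of probability at least $1-n^{-3}$ on which, for every interval $J$,

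$$
\Big|S(J)-n\int_Jf\Big|+\Big|F(J)-n\int_J(1-f)\Big|\le C\big(\sqrt{n|J|L}+L\big).
$$

Hence there is a constant $C_1$ such that, on $\Omega_n$, every interval with $n|J|\ge C_1L$ satisfies

$$
(8)\qquad \frac12\le\frac{T(J)}{n|J|}\le2,\qquad \frac a2\le\hat p_J\le1-\frac a2,\qquad |\hat p_J-\bar f_J|\le C\sqrt{\frac{L}{n|J|}}.
$$

On the same event, $T(J)\le CL$ whenever $n|J|\le2C_1L$.

### 2.3. *Predictive probabilities.*

The tempered predictive probability of a cell is

$$
Z(J)=\int_0^1w^{\beta S(J)}(1-w)^{\beta F(J)}\,dw=e^{\Lambda(J)}b(J),
$$

where $e^{\Lambda(J)}$ is the maximum of the integrand and $b(J)=\int_0^1e^{-\beta T(J)d(\hat p_J,w)}dw\le 1$. By (7),

$$
(9)\qquad b(J)\le C(1+\beta T(J))^{-1/2},
$$

and the reverse inequality holds, with another constant, when $\hat p_J\in[a/2,1-a/2]$.

Under $Q$ the split points have density proportional to $Z_{\mathbf u}=\prod_JZ(J)$ with respect to the Poisson law. The Mecke formula for Poisson processes therefore gives, for $\varphi\ge0$,

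$$
(10)\qquad \int\sum_{r\in\mathbf u}\varphi(\mathbf u\setminus r,r)\,dQ=\lambda\int\!\!\int_0^1\varphi(\mathbf u,r)\frac{Z_{\mathbf u\cup r}}{Z_{\mathbf u}}\,dr\,dQ.
$$

### 2.4. *The entropy inequality.*

Write $H(\mu'|\mu)$ for relative entropy. For probability measures $\mu',\mu$ and bounded $\Phi$,

$$
(11)\qquad \int\Phi\,d\mu'\le H(\mu'|\mu)+\log\int e^\Phi\,d\mu.
$$

We apply (11) with the data held fixed, so $\Phi$ may depend on the data.

## 3. Localization of the posterior.

Our first estimate follows the usual method for contraction rates [9, 20].

PROPOSITION 1. *Let $\mathcal A$ be the set of step functions with at most $Ak$ split points and $\|g-f\|\le A/k$. If $A$ is large enough, then $Q(\mathcal A^c)\le n^{-3}$ with probability $1-O(n^{-3})$.*

Together with (6), this proves (3).

PROOF. Let $\mathcal L(g)=\prod_i(p_g/p_f)(X_i,Y_i)$. Let $\mathcal N$ consist of the step functions with exactly one split point in each of $\lceil k\rceil$ equal intervals, and with each height within $1/k$ of $\bar f_J$. Then $\pi(\mathcal N)\ge e^{-CkL}$, and $\|g-f\|_\infty\le C/k$ on $\mathcal N$.

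The average of $\log(p_g/p_f)$ under $\pi(\cdot|\mathcal N)$ is bounded by $C/k$ and has expectation at least $-C/k^2$. Since $N/k^2=kL$, the inequalities of Jensen and Hoeffding give

$$
(12)\qquad \int\mathcal L^\beta\,d\pi\ge e^{-CkL}
$$

outside an event of probability $e^{-cn/k^2}$.

The prior probability of more than $A_1k$ split points is at most $e^{-A_1kL/7}$, and $E\mathcal L(g)^\beta\le1$. By Markov's inequality, such functions contribute at most $e^{-A_1kL/14}$ to the integral in (12), outside an event of probability $e^{-A_1kL/14}$. Fix $A_1$ so large that this contribution is exponentially smaller than the right side of (12).

Classify the remaining functions by rounding their split points and heights down to multiples of $n^{-2}$. There are at most $e^{CA_1kL}$ classes. Suppose that a class contains a function $g$ with $\|g-f\|>A_2/k$. Let $\bar p$ equal $1$ on the grid intervals containing split points of $g$, and $p_g+n^{-2}$ elsewhere. Then $\bar p$ dominates $p_{g'}$ for every $g'$ in the class, and

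$$
E(\bar p/p_f)^{1/2}(X_1,Y_1)\le1-\|g-f\|^2/4+C/n.
$$

Put $t=A_2^2n/(4k^2)$. By Markov's inequality, $\mathcal L\le e^{-t}$ on the whole class, except with probability $Ce^{-t/2}$. Since $t\ge\beta t=A_2^2kL/4$, a union bound and (12) finish the proof when $A_2$ is large. Take $A=\max(A_1,A_2)$. □

For small $\beta$ we need control of every cell. Let $\mathcal B$ be the set of step functions all of whose cells $J$ and heights $w_J$ satisfy

$$
\delta\le k|J|\le B,\qquad k|w_J-\bar f_J|\le B'.
$$

PROPOSITION 2. *Fix $\varepsilon\in(0,1/4]$. Choose $B$ sufficiently large, then $\delta$ sufficiently small, then $B'$ sufficiently large. If $\beta\le L^{-1/2}$, then $Q(\mathcal B^c)\le k^{-1+\varepsilon}$ with probability $1-O(n^{-3})$.*

PROOF. We work on the intersection of $\Omega_n$ with the event of Proposition 1.

*Long cells.* Suppose that $|J|>B/k$, and that a point $r$ in the middle third of $J$ divides it into $J'$ and $J''$. We have $|\bar f_{J'}-\bar f_{J''}|\ge c|J|$, while the errors in (8) are at most $CB^{-3/2}|J|$. For large $B$ it follows that

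$$
\Lambda(J')+\Lambda(J'')-\Lambda(J)=\beta T(J')d(\hat p_{J'},\hat p_J)+\beta T(J'')d(\hat p_{J''},\hat p_J)\ge cN|J|^3\ge cB^3L.
$$

Also $b(J')b(J'')/b(J)\ge c/n$. Thus, for large $B$, the integral of $\lambda Z(J')Z(J'')/Z(J)$ over the middle third is at least $n^5$.

In (10), let $\varphi(\mathbf u,r)$ indicate that $r$ lies in the middle third of a cell of $\mathbf u$ longer than $B/k$. The left side is at most $3k/B$, because each point counted is the left end of a cell of length at least $B/(3k)$. So the posterior probability of a long cell is at most $n^{-4}$.

*Short cells.* Let $J,J'$ be adjacent intervals with $|J|\le|J'|\le B/k$ and $|J|<\delta/k$, and let $J^*=J\cup J'$. We claim that

$$
(13)\qquad \frac{Z(J)Z(J')}{Z(J^*)}\le C\sqrt{\frac{L}{N|J|}}\;e^{C\beta L+C\delta B^2L},
$$

with $C$ independent of $\delta$.

If $n|J'|<C_1L$, then $T(J^*)\le CL$, so $Z(J^*)\ge\frac124^{-\beta T(J^*)}\ge\frac12e^{-C\beta L}$. This gives (13), since $Z\le1$ and $N|J|\le C_1L$.

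Otherwise, (8) and (9) give $b(J')\le Cb(J^*)$. They also give $b(J)\le C\sqrt{L/(N|J|)}$, a bound that is trivial when $n|J|<C_1L$. Evaluating the likelihood of $J^*$ at $\hat p_{J'}$ shows that

$$
\Lambda(J)+\Lambda(J')-\Lambda(J^*)\le\beta T(J)\,d(\hat p_J,\hat p_{J'})\le C\beta T(J)(\hat p_J-\hat p_{J'})^2.
$$

If $n|J|<C_1L$, this is at most $C\beta L$. If not, it is at most $CN|J|\{L/(n|J|)+B^2/k^2\}\le C\beta L+C\delta B^2L$. This proves (13).

Now let $\varphi(\mathbf u,r)$ indicate that $\mathbf u$ has at most $Ak$ points and that $r$ divides a cell of $\mathbf u$ into such a pair $J,J'$. A configuration with a short cell and no long cell contains such a pair, namely its shortest cell and a neighbor. By (10) and (13), the part of $\mathcal A$ with a short cell and no long cell has posterior probability at most

$$
Ck\,n^{C\delta B^2+o(1)}\int_0^{\delta/k}(Nt)^{-1/2}dt\le k^{-1}n^{C\delta B^2+o(1)}.
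$$

For small $\delta$ this is less than $\frac12k^{-1+\varepsilon}$.

*Heights.* Given a cell with $k|J|\ge\delta$, its height has posterior density at most $Cn^{1/2}\exp\{-\delta k^2L(w-\hat p_J)^2\}$. Moreover $|\hat p_J-\bar f_J|\le C\delta^{-1/2}/k$. For large $B'$, a union bound shows that the height constraints fail with conditional probability at most $n^{-3}$. □

Put $\mathcal C=\mathcal B$ if $\beta\le L^{-1/2}$, and $\mathcal C=\mathcal A$ otherwise. Let $\tilde Q=Q(\cdot|\mathcal C)$, write $\langle\cdot\rangle$ for expectation under $\tilde Q$, and set $\tilde f=\langle g\rangle$. Every $g\in\mathcal C$ has at most $Ck$ split points and satisfies $\|g-f\|\le C/k$. On $\mathcal B$ we also have $\|g-f\|_\infty\le C/k$. We take $\varepsilon=1/4$ except in the proof of Theorem 3.

COROLLARY 3. *We have*

$$
(14)\qquad E\|\hat f-\tilde f\|^2\le Ck^{-4+2\varepsilon}
$$

*and*

$$
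(15)\qquad E\int\|g-\hat f\|_1\,dQ=E\langle\|g-\tilde f\|_1\rangle+o(1/k).
$$

PROOF. With probability $1-O(n^{-3})$,

$$
\int_{\mathcal C^c}\|g-\tilde f\|\,dQ\le Ck^{-1}Q(\mathcal C^c)+Q(\mathcal A^c)\le Ck^{-2+\varepsilon}.
$$

Since $\hat f-\tilde f=\int_{\mathcal C^c}(g-\tilde f)\,dQ$, both assertions follow. □

## 4. The noiseless posterior.

Throughout this section $\beta\le L^{-1/2}$. Replacing the log-likelihood by its expectation gives the nonrandom probability measure

$$
\mu(dg)\propto\mathbf 1_{\mathcal B}(g)\exp\Big\{-N\int_0^1d(f,g)\Big\}\pi(dg).
$$

Let $f_\mu$ be its mean. We shall show that $f_\mu$ is close to $f$, and that $\tilde Q$ has too little entropy relative to $\mu$ to move the mean far.

### 4.1. *The entropy of the noise.*

Comparing a tempered posterior with its noiseless version is the localization device of Catoni [5]. Write $H=H(\tilde Q|\mu)$.

LEMMA 4. $EH\le C\beta kL$.

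PROOF. We have $d\tilde Q/d\mu\propto e^{\beta\xi}$, where $\xi(g)=\log\mathcal L(g)+n\int d(f,g)$. For $g\in\mathcal B$, this is a sum of $n$ independent centered terms bounded by $C/k$. Hence $Ee^{2\beta\xi(g)}\le e^{C\beta^2n/k^2}$.

By Jensen's inequality, $E\log\int e^{\beta\xi}d\mu\ge0$, and so $EH\le\beta E\langle\xi\rangle$. By (11) and Jensen's inequality again, $2\beta E\langle\xi\rangle\le EH+C\beta^2n/k^2$. Combine these and use $\beta n/k^2=kL$. □

### 4.2. *Comparison with a renewal process.*

For a constant $w$, we have $\int_Jd(f,w)=\int_Jd(f,\bar f_J)+|J|d(\bar f_J,w)$. Under $\mu$, therefore, the ordered split points have Lebesgue density proportional to $\prod_JK(J)$, where

$$
K(J)=\lambda\,\mathbf 1\{\delta\le k|J|\le B\}\;e^{-N\int_Jd(f,\bar f_J)}\int_{|w-\bar f_J|\le B'/k}e^{-N|J|d(\bar f_J,w)}\,dw.
$$

Given the split points, the heights are independent, with densities proportional to the last integrand.

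Fix $x$ and put $\kappa=f'(x)^2/(24\sigma^2(x))$. Let $J$ be a cell of permitted length lying within distance $L^3/k$ of $x$. By Taylor's theorem, the two exponents above are

$$
-N\kappa|J|^3+O(L^4/k)\quad\text{and}\quad-\frac{N|J|(w-\bar f_J)^2}{2\sigma^2(x)}+O(L^4/k).
$$

For large $B'$, truncation changes the Gaussian integral by a factor $1+O(1/n)$. Hence

$$
(16)\qquad K(J)=\lambda\sqrt{\frac{2\pi\sigma^2(x)}{N|J|}}\;e^{-N\kappa|J|^3}\,\{1+O(L^4/k)\}.
$$

The same approximation, together with $\sigma^2\le1/4$, gives

$$
(17)\qquad E_\mu(w_J|\mathbf u)=\bar f_J+O(L^4/k^2),\qquad E_\mu\big(e^{N|J|(w_J-\bar f_J)^2}\big|\mathbf u\big)\le2.
$$

Now measure lengths in units of $1/k$, and tilt (16) exponentially. For $y\in[\delta,B]$ put

$$
q_x(y)=\lambda\sqrt{\frac{2\pi\sigma^2(x)}{Nky}}\;\exp\{-\kappa Ly^3+3\kappa Ly_0^2y\},
$$

where $y_0$ is chosen to make $q_x$ a probability density. To see that this is possible, let $y_*^3=\log(Nk)/(4\kappa L)$. This number lies between positive constants depending only on $f$, so we may assume that $2\delta\le y_*\le B/2$. The exponent in $q_x$ equals

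$$
2\kappa Ly_0^3-\kappa L(y-y_0)^2(y+2y_0).
$$

For $y_0/y_*\in[0.9,1.1]$, the total mass therefore has order $L^{-1/2}\exp\{2\kappa L(y_0^3-y_*^3)\}$, and some $y_0$ in this range gives mass one.

Let $\tau=\tau(x)$ be the mean of $q_x$. The same formula shows that $|\tau-y_0|\le CL^{-1/2}$ and

$$
(18)\qquad q_x(y)\le C\sqrt L\,e^{-cL(y-\tau)^2}.
$$

Let $V_1,V_2,\ldots$ be i.i.d. with density $q=q_x$, and let $U=\sum_{j\ge1}q^{*j}$ be the renewal density. The following lemma is proved in the Appendix.

LEMMA 5. *There is a constant $C_0$ such that the following hold uniformly in $x$.*

(a) *$P\{\max_{i\le j}|V_1+\cdots+V_i-i\tau|\ge t\}\le2e^{-cLt^2/j}$ for $j\ge1$ and $t>0$.*

(b) *$c\le U(t)\le C$ for $t\ge C_0L$.*

(c) *$|U(t)-U(t')|\le Ce^{-ct/L}$ for $t'\ge t\ge C_0L$.*

Let $G_x$ be the step containing $x$, that is, its cell together with its height. Let $\mathcal F_x$ be generated by all steps up to and including $G_x$. By the product structure of $\mu$, the process $(G_x)$ is Markov.

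Suppose that we condition on all steps outside a gap $[s,s')$ lying within distance $L^3/k$ of $x$. The gap holds at most $CL^3$ cells, and the product of the tilting factors depends only on $s'-s$. By (16), the rescaled lengths $y_1,\ldots,y_j$ of its cells have conditional density

$$
(19)\qquad \frac{q_x(y_1)\cdots q_x(y_j)}{U(k(s'-s))}\,\{1+O(L^7/k)\}
$$

with respect to $dy_1\cdots dy_{j-1}$, where $j$ is variable and $\sum y_i=k(s'-s)$.

Put $W=2C_0L/k$. We describe the cell containing a point $z$ by the coordinates $(v,y)$, $0\le v<y$, for which it equals $[z-v/k,\,z+(y-v)/k)$. In these coordinates,

$$
(20)\qquad \bar f_{\mathbf u}(z)-f(z)=f'(z)(y/2-v)/k+O(k^{-2}).
$$

LEMMA 6. *Let $x<1-2W$, and let $s$ be the right end of $G_x$.*

(a) *Given $\mathcal F_x$, consider the subsequent cells up to and including the one containing $x+W$. Their law has density between $c$ and $C$ with respect to the corresponding law for the renewal process started at $s$ with increments $V_i/k$. The same holds unconditionally for the initial cells, with $x=s=0$.*

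(b) *Given $\mathcal F_x$, the coordinates $(v,y)$ of the cell containing $x+W$ have density between $cq_x(y)$ and $Cq_x(y)$ on $0\le v<y$.*

PROOF. Condition also on $G_{x+2W}$, with left end $s'$. Let $s''$ be the right end of the cell containing $x+W$. By (19), the density in (a) is

$$
(1+o(1))\,U(k(s'-s''))/U(k(s'-s)).
$$

Both arguments are at least $kW-2B\ge C_0L$, so Lemma 5(b) applies. Averaging over $s'$ proves (a). For the renewal process, the density in (b) is $U(k(x+W-s)-v)\,q_x(y)$. Thus (b) follows from (a) and Lemma 5(b). □

### 4.3. *The mean of the noiseless posterior.*

PROPOSITION 7. *Let $x^\circ=\min(x,1-x)$. Then*

$$
(21)\qquad |f_\mu(x)-f(x)|\le Ck^{-1}e^{-ckx^\circ/L}+CL^7k^{-2}.
$$

*Moreover, $\|f_\mu-f\|^2\asymp Lk^{-3}$.*

PROOF. If $x^\circ\le W$, then (21) follows from $\|g-f\|_\infty\le C/k$. Otherwise condition on the steps containing $x\pm L^3/k$. If one of these points lies outside $(0,1)$, let the corresponding end of $[0,1]$ bound the gap instead. By (19), the cell containing $x$ has density proportional to

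$$
U(k(x-s)-v)\,q_x(y)\,U(k(s'-x)-y+v)\,\{1+O(L^7/k)\}.
$$

Both arguments of $U$ are at least $\min(kx^\circ,L^3)-2B$. By Lemma 5, the density equals

$$
\tau^{-1}q_x(y)\,\{1+O(e^{-ckx^\circ/L}+L^7/k)\},\qquad0\le v<y.
$$

Under the density $\tau^{-1}q_x(y)$, the variable $y/2-v$ has mean zero. Now (17) and (20) give (21). Integrating gives $\|f_\mu-f\|^2\le CLk^{-3}$.

For the lower bound, let $\tau=\tau(0)$ and $j=\lfloor\gamma L\rfloor$, with $\gamma>0$ small. By Lemmas 5(a) and 6(a), the first $j$ split points satisfy $|ks_i-i\tau|\le\tau/16$ outside an event of $\mu$-probability $Ce^{-c/\gamma}$.

Consider the points $x<j\tau/k$ for which $kx/\tau$ has fractional part in $[1/8,1/4]$. When the split points are as above, the midpoint of the cell containing such an $x$ exceeds $x$ by at least $3\tau/(16k)$. On the exceptional event we still have $|g(x)-f(x)|\le C/k$. For small fixed $\gamma$, (17) and (20) therefore give $|f_\mu(x)-f(x)|\ge c/k$. These points form a set of measure at least $cL/k$. □

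### 4.4. *Concentration of linear functionals.*

The next proof combines the martingale method for Markov chains [12] with the duality between exponential moments and entropy [4].

PROPOSITION 8. $E\|\tilde f-f_\mu\|^2\le C\theta k^{-2}$.

PROOF. Fix a bounded function $h$, and put $x_l=\min(lW,1)$. By the Cauchy–Schwarz inequality, $\Phi_l=\int_{x_l}^{x_{l+1}}h(g-f)$ satisfies $|\Phi_l|\le b_l$, where

$$
b_l^2=Ck^{-2}W\int_{x_l}^{x_{l+1}}h^2.
$$

The law of a height depends only on its cell. So by Lemma 6(b), each transition kernel of the chain $(G_{x_l})$, apart from the last three, dominates $c$ times a probability law that does not depend on the current state. Such a transition contracts oscillations by the factor $1-c$. For $l\ge i$, it follows that $E_\mu(\Phi_l|\mathcal F_{x_i})$ is a function of $G_{x_i}$ with oscillation at most $C(1-c)^{l-i}b_l$.

The $i$th increment of the Doob martingale of $\sum_l\Phi_l$ is thus bounded by

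$$
2b_{i-1}+C\sum_{l\ge i}(1-c)^{l-i}b_l,\qquad b_{-1}=0.
$$

The squares of these bounds sum to at most $C\sum_lb_l^2$. Applying Hoeffding's lemma to each increment gives

$$
\log E_\mu\exp\Big\{\int h(g-f_\mu)\Big\}\le CLk^{-3}\|h\|^2.
$$

By (11), $\int h(\tilde f-f_\mu)\le H+CLk^{-3}\|h\|^2$. Optimizing over multiples $h$ of $\tilde f-f_\mu$ yields $\|\tilde f-f_\mu\|^2\le CLk^{-3}H$. Now apply Lemma 4. □

PROOF OF THE UPPER BOUND IN (4). The bound $Ck^{-2}$ follows from (3) and Jensen's inequality for every $\beta$. It suffices when $\beta>L^{-1/2}$. For $\beta\le L^{-1/2}$, inequality (14) and Propositions 7 and 8 also give the bound $C(\theta k^{-2}+Lk^{-3})$. □

PROOF OF THEOREM 3. On $I$, the first term of (21) is negligible. By (14) and Proposition 8, for each $\varepsilon\in(0,1/4]$,

$$
E\int_I(\hat f-f)^2\le C_\varepsilon\big(\theta k^{-2}+k^{-4+2\varepsilon}\big).
$$

When $\beta=n^{-2/5}$, we have $k=n^{1/5}L^{-1/3}$. Since $\varepsilon$ is arbitrary, the theorem follows. □

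## 5. Lower bounds and the transition.

We return to general $\beta\in[n^{-1/2},1]$, and put

$$
\rho=k^2E\|\tilde f-f\|^2\le C.
$$

Given a partition of $[0,1]$ into finitely many measurable *atoms*, let $\mathsf P$ be the operator that averages a function over each atom. It is an orthogonal projection in $L^2$ and a contraction in $L^1$.

Two propositions are needed. The first says that posterior spread in a space of small dimension makes the posterior mean sensitive to noise.

PROPOSITION 9. *Suppose that a nonrandom partition has $r$ atoms, each of measure at least $c_0/k$, where $c_0>0$ is fixed. Then*

$$
k^2E\langle\|\mathsf P(g-\tilde f)\|^2\rangle\le\Big(\frac{\rho\,r}{\beta kL}\Big)^{1/2}+o(1).
$$

The second says that the errors $g-f$ lie near such a space. For small $\beta$ its dimension is much less than $k$, because the errors are nearly periodic.

PROPOSITION 10. *For each $\eta>0$ there is a constant $C_\eta$ with the following property. For large $n$ there is a nonrandom partition into $r$ atoms, each of measure at least $1/(C_\eta k)$, such that*

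$$
r\le C_\eta\,\beta kL\max(\theta^{-1},\theta^{-1/4})\quad\text{and}\quad E\langle\|(1-\mathsf P)(g-f)\|_1\rangle\le\eta/k.
$$

For this partition, Proposition 9 gives

$$
(22)\qquad k^2E\langle\|\mathsf P(g-\tilde f)\|^2\rangle\le\{C_\eta\,\rho\max(\theta^{-1},\theta^{-1/4})\}^{1/2}+o(1).
$$

We deduce the theorems first, and then prove the two propositions.

### 5.1. *Proofs of the theorems.*

PROOF OF THE LOWER BOUND IN (4). By (6), $\|g-f\|_1\ge c/k$ on $\mathcal C$. For small fixed $\eta$, Proposition 10 gives $E\langle\|\mathsf P(g-f)\|_1\rangle\ge c/(2k)$. Consequently

$$
c\le k^2E\langle\|\mathsf P(g-f)\|^2\rangle\le\rho+k^2E\langle\|\mathsf P(g-\tilde f)\|^2\rangle.
$$

Comparing this with (22), we obtain

$$
(23)\qquad \rho\ge c\min(1,\theta).
$$

If $\theta\le c'L/k$ for a small constant $c'$, then $\beta\le L^{-1/2}$, and Propositions 7 and 8 give $\rho\ge cL/k$ by the triangle inequality. If $\theta>c'L/k$, the same bound follows from (23). Hence $\rho\ge c\min(1,\theta+L/k)$ in all cases. The error in (14) is $O(k^{-7/2})=o(Lk^{-3})$, so the bound passes from $\tilde f$ to $\hat f$. This completes the proof of Theorem 1. □

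PROOF OF THEOREM 2. By Corollary 3, we may replace $Q$ and $\hat f$ by $\tilde Q$ and $\tilde f$.

(a) Suppose that $\theta\to\infty$. By Proposition 10,

$$
E\langle\|g-\tilde f\|_1\rangle\le\{E\langle\|\mathsf P(g-\tilde f)\|^2\rangle\}^{1/2}+2\eta/k.
$$

The first term is $o(1/k)$ by (22), and $\eta$ is arbitrary.

Conversely, suppose that $\theta$ is bounded along a subsequence. Section 4 then applies. For $x\in[0,W)$, put $x_l=x+lW$ for $0\le l\le l_*$, where $l_*=\lfloor1/W\rfloor-3$. Fix $\eta\in(0,1)$.

By (17), a height differs from $\bar f_J$ by more than $\eta/k$ with conditional $\mu$-probability $o(1)$. Lemma 6(b), (20) and $|f'|\ge c$ then show that, for large $n$, every real $z$ and $1\le l\le l_*$,

$$
\mu\big(|g(x_l)-z|\le\eta/k\,\big|\,\mathcal F_{x_{l-1}}\big)\le C\eta.
$$

Hold the data fixed, and let $D$ count the indices $1\le l\le l_*$ with $|g(x_l)-\tilde f(x_l)|\le\eta/k$. Then $E_\mu\eta^{-D}\le(1+C)^{l_*}$. Since $\beta kL\asymp\theta l_*$, inequality (11) and Lemma 4 give

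$$
\log(1/\eta)\,E\langle D\rangle\le C(1+\theta)\,l_*.
$$

For small $\eta$, therefore, $E\langle D\rangle\le l_*/2$. Integrating over $x\in[0,W)$ yields $E\langle\|g-\tilde f\|_1\rangle\ge\eta/(3k)$ along the subsequence.

(b) Sufficiency follows from (4). For necessity, suppose that $\theta$ is bounded away from zero along a subsequence. When $\beta\le L^{-1/2}$, we have $\|\tilde f-f\|_\infty\le C/k$, so (23) gives

$$
E\|\tilde f-f\|_1\ge c\rho/k\ge c\min(1,\theta)/k.
$$

When $\beta>L^{-1/2}$, we have $\theta>L^{3/2}$. Then (a), (6) and the triangle inequality give $E\|\tilde f-f\|_1\ge c/k$. □

### 5.2. *Proof of Proposition 9.*

The argument is a leave-one-out version of Stein's identity. For the Gaussian identity applied to exponentially weighted averages, see [13].

Put $\psi_g=\mathsf P(g-f)$. For $g\in\mathcal C$ we have $\|\psi_g\|\le C/k$, and hence $\|\psi_g\|_\infty\le Ck^{-1/2}$. Define

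$$
\Gamma=E\sum_{i=1}^n(Y_i-f(X_i))\,\langle\psi_g(X_i)\rangle.
$$

Expand $\langle\psi_g\rangle=\mathsf P(\tilde f-f)$ in an orthonormal basis $e_1,\ldots,e_r$ of the range of $\mathsf P$. Each sum $\sum_i(Y_i-f(X_i))e_l(X_i)$ has second moment at most $n$. By the Cauchy–Schwarz inequality,

$$
(24)\qquad \Gamma\le(nr\rho)^{1/2}/k.
$$

We now compute $\Gamma$ in a second way. Let $\langle\cdot\rangle_-$ denote the restricted tempered posterior based on the first $n-1$ observations, with the same $\beta$ and $\mathcal C$. Let $\langle\cdot\rangle_{x,y}$ be the result of adding the observation $(x,y)$. This update reweights by $\phi_y=\{p_g(x,y)/p_f(x,y)\}^\beta$, so

$$
(25)\qquad \langle\psi_g(x)\rangle_{x,y}-\langle\psi_g(x)\rangle_-=\operatorname{Cov}_-(\psi_g(x),\phi_y)/\langle\phi_y\rangle_-.
$$

By exchangeability,

$$
(26)\qquad \Gamma=nE\int_0^1\sigma^2(x)\{\langle\psi_g(x)\rangle_{x,1}-\langle\psi_g(x)\rangle_{x,0}\}\,dx.
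$$

The quantity $|t^\beta-1-\beta(t-1)|$ is at most $C\beta(t-1)^2$ for $t\ge1/2$, and at most $C(t-1)^2$ for all $t\ge0$. Use the first bound when $\mathcal C=\mathcal B$, and the second when $\beta>L^{-1/2}$. With $\Delta=g(x)-f(x)$, we obtain in both cases

$$
\phi_1=1+\frac{\beta\Delta}{f(x)}+O(\beta\sqrt L\,\Delta^2),\qquad\phi_0=1-\frac{\beta\Delta}{1-f(x)}+O(\beta\sqrt L\,\Delta^2).
$$

Let $\omega(x)=\langle\Delta^2\rangle_-$, so that $\int\omega\le Ck^{-2}$. Call $x$ *ordinary* if $\omega(x)\le k^{-1/4}$. At ordinary points, $\langle|\phi_y-1|\rangle_-=o(1)$ uniformly. By (25), the integrand in (26) then equals

$$
(1+o(1))\,\beta\operatorname{Cov}_-(\psi_g(x),\Delta)+O(\beta\sqrt L\,k^{-1/2}\omega(x)).
$$

The absolute value of this covariance has integral at most $Ck^{-2}$.

If $\mathcal C=\mathcal B$, every point is ordinary. Otherwise the remaining points have measure at most $Ck^{-7/4}$. There, both the integrand and the covariance are $O(k^{-1/2})$, so these points contribute $O(k^{-9/4})=o(\beta k^{-2})$. Since $\mathsf P$ is an orthogonal projection, we conclude that

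$$
\frac{\Gamma}{\beta n}=E\int\operatorname{Cov}_-(\psi_g(x),g(x))\,dx+o(k^{-2})=E\int\operatorname{Var}_-(\psi_g(x))\,dx+o(k^{-2}).
$$

The point $X_n$ is ordinary with probability $1-o(1)$. In that case the posteriors with and without the last observation differ by $o(1)$ in total variation. As $\|\psi_g\|\le C/k$, we may replace $\operatorname{Var}_-$ by the variance under $\tilde Q$ at a cost of $o(k^{-2})$. Thus

$$
E\langle\|\mathsf P(g-\tilde f)\|^2\rangle=\Gamma/(\beta n)+o(k^{-2}).
$$

Insert (24) and use $\beta n=k^3L$. □

### 5.3. *Proof of Proposition 10.*

Since $\mathsf P$ is an $L^1$ contraction, it suffices to approximate $g-f$ by some function constant on atoms, with expected $L^1$ error at most $\eta/(2k)$. Let $M$ be a large integer.

Suppose first that $\beta>L^{-1/2}$, and take $\lceil Mk\rceil$ equal intervals as atoms. Those containing a split point of $g\in\mathcal A$ have total length at most $A/M$. On them, approximate $g-f$ by zero; the $L^1$ error is at most $(A/M)^{1/2}A/k$. On every other atom, $g-f$ oscillates by at most $C/(Mk)$. This gives the required accuracy for large $M$. The bound on $r$ holds because $\beta L\theta^{-1/4}\ge1$.

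Now let $\beta\le L^{-1/2}$. For a small constant $\gamma$, to be chosen after $M$, put

$$
j=\lfloor\gamma\min(L,\beta^{-1/2})\rfloor.
$$

Note that $j\to\infty$.

*The partition.* Set $x_0=0$. As long as $x_l<1-3W$, set $\tau_l=\tau(x_l)$ and $x_{l+1}=x_l+j\tau_l/k$. For small $\gamma$, each *block* $[x_l,x_{l+1})$ is shorter than $W$.

Divide each block into $M$ atoms, according to which of $M$ equal subintervals of $[0,1)$ contains the fractional part of $k(x-x_l)/\tau_l$. The remaining interval at the right end forms one more atom. Its length is between $2W$ and $3W$, so it contributes $o(1/k)$ to the error. All atoms have measure at least $1/k$ for large $n$, and

$$
r\le CMk/j\le CM\gamma^{-1}\beta kL\max(\theta^{-1},\theta^{-1/2}).
$$

This implies the stated bound on $r$.

*Heights.* By (17), $E_\mu\exp\{N\|g-\bar f_{\mathbf u}\|^2\}\le2^{k/\delta}$. Inequality (11) and Lemma 4 give

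$$
E\langle\|g-\bar f_{\mathbf u}\|^2\rangle\le C(k+\beta kL)/N=o(k^{-2}).
$$

It is therefore enough to approximate $\bar f_{\mathbf u}-f$.

*Regular blocks.* For block $l$, let $s_0<s_1<\cdots$ be the split points from the right end of $G_{x_l}$ through the right end of $G_{x_{l+1}}$. Call the block *regular* if all of them satisfy

$$
|k(s_i-s_0)-i\tau_l|\le\tau_l/M.
$$

On a regular block, compare $\bar f_{\mathbf u}-f$ with the sawtooth

$$
\zeta(x)=f'(x_l)\,\frac{\tau_l}{k}\Big[\frac12-\operatorname{frac}\Big(\frac{k(x-s_0)}{\tau_l}\Big)\Big].
$$

Suppose that $x\ge s_0$ is farther than $\tau_l/(Mk)$ from the lattice $s_0+(\tau_l/k)\mathbb Z$. By (20), the two functions then differ at $x$ by at most $C/(Mk)+CL/k^2$. The other points form a fraction $O(1/M+1/j)$ of the block, and there both functions are $O(1/k)$.

The sawtooth has period $\tau_l/k$. So it oscillates by at most $C/(Mk)$ on every atom of the block except the one containing its discontinuities. Consequently the regular blocks together contribute at most $(C/M+o(1))/k$ to the $L^1$ error.

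*Irregular blocks.* Regularity of block $l$ is $\mathcal F_{x_{l+1}}$-measurable. For the renewal process, it holds whenever the first $j+1$ partial sums stay within $\tau_l/M$ of their means. By Lemmas 5(a) and 6(a), if $\gamma M^2$ is small,

$$
\mu(\text{block }l\text{ is irregular}\,|\,\mathcal F_{x_l})\le e^{-t},\qquad t=\frac{cL}{M^2j}.
$$

Let $D$ be the number of irregular blocks. There are at most $Ck/j$ blocks, so $E_\mu e^{tD}\le2^{Ck/j}$. By (11) and Lemma 4, the expected total length of the irregular blocks is at most

$$
\frac{Cj}{k}\,E\langle D\rangle\le\frac{Cj}{kt}\Big(\beta kL+\frac kj\Big)\le CM^2\Big(\beta j^2+\frac jL\Big)\le CM^2\gamma.
$$

On these blocks we approximate by zero, with expected error at most $CM^2\gamma/k$. Choosing $M$ large and then $\gamma$ small completes the proof. □

## APPENDIX: PROOF OF LEMMA 5

By (18), the centered variable $\xi=\sqrt L(V_1-\tau)$ has density at most $Ce^{-cz^2}$. It is thus uniformly sub-Gaussian, and (a) follows from Doob's inequality for the exponential martingale.

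For (b), the density bound shows that the variance of $\xi$ lies between positive constants and that its third absolute moment is bounded. By Plancherel's theorem, its characteristic function $\chi$ satisfies $\int|\chi|^2\le C$. We also have

$$
|\chi(s)|^2\le1-c\min(s^2,1).
$$

To see this, write $1-|\chi(s)|^2=E\{1-\cos s(\xi-\xi')\}$, with $\xi'$ an independent copy. The difference $\xi-\xi'$ has bounded density and lies in a fixed interval with probability at least $1/2$. Within that interval, the set where $1-\cos sz\le\eta^2\min(s^2,1)$ has measure $O(\eta)$. A small fixed $\eta$ gives the inequality.

These estimates make the Fourier proof of the local limit theorem ([8], Section XV.5) uniform over our densities. That is, the density of the standardized sum of $j$ increments converges uniformly to the normal density as $j\to\infty$, at a rate independent of $n$, $\beta$ and $x$.

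Let $t\ge C_0L$. Only indices $j\in[t/B,t/\delta]$ contribute to $U(t)$. If $C_0$ is large, at least $c\sqrt{t/L}$ indices satisfy $|t-j\tau|\le\sqrt{t/L}$. For each of them, the local limit theorem gives $q^{*j}(t)\ge c\sqrt{L/t}$. Hence $U(t)\ge c$.

For the upper bound, split a sum of $j$ increments into two nearly equal halves. If the sum equals $t$, one half deviates from its mean by at least $|t-j\tau|/2$. Bound the probability of that deviation by (a), and the density of the other half by the local limit theorem. This gives

$$
q^{*j}(t)\le C\sqrt{L/t}\,\exp\{-cL(t-j\tau)^2/t\}.
$$

Summing over $j$ yields $U(t)\le C$, and (b) is proved.

For (c), the renewal equation reads $U(t)=EU(t-V_1)$ for $t>B$. Let $z\ge C_0L+B$ and $t\ge z+B+C_0L$. Iterate the equation until the argument first falls in $(z-B,z]$. Then

$$
U(t)=\int_{z-B}^zU(v)\,e_t(v)\,dv,
$$

where the entrance density satisfies, by (b),

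$$
e_t(v)=\int_z^{z+B}U(t-w)\,q(w-v)\,dw\ge c\,P(V_1>z-v).
$$

The last expression does not depend on $t$, and its integral over $(z-B,z]$ is $c\tau\ge c\delta$. Hence the oscillation of $U$ on $[z+B+C_0L,\infty)$ is at most $1-c\delta$ times its oscillation on $[z-B,\infty)$. Iterating this contraction proves (c). □
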